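# Linear Communication Is Necessary for Distributed Kernelized Contextual Bandits with Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the trade-off between regret and communication in distributed kernelized contextual bandits when the kernel is only assumed to be bounded. Known communication-efficient algorithms need rapidly decaying eigenvalues, although a centralized learner with finitely many candidates per step needs no such assumption. We show that this gap is inherent. For $N\le T$ clients, $T$ rounds, two adaptively chosen candidates per step and $B$ bits per client, the minimax regret is $\Theta(NT\min\{T+B,NT\}^{-1/4})$, with absolute constants. Thus communication sublinear in $T$ improves on no communication by at most a constant factor, and centralized regret costs $\Theta(N^2T)$ bits. The lower bound holds for the Gaussian kernel and for all interactive randomized protocols. We also determine the trade-off for arm sets of a given size, up to logarithmic factors. Adaptivity causes the linear cost: for contexts fixed in advance, $\tilde O(\sqrt{NT})$ bits per client suffice for every bounded kernel.

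## 1 Introduction

In a distributed contextual bandit, $N$ clients learn a common reward function over $T$ rounds and exchange messages through a server. The aim is to obtain the regret of one learner holding all $NT$ observations, with communication sublinear in $T$. For linear rewards in fixed dimension, this is achieved by occasionally exchanging sufficient statistics (Wang et al., 2020).

Li et al. (2022) studied rewards in a reproducing kernel Hilbert space (RKHS). Their baseline, DisKernelUCB, shares all raw data and sends $O(N^2Td)$ scalars for $d$-dimensional arms. Their Nyström-based algorithm sends $O(N^2\gamma_{NT}^3)$ scalars, where $\gamma_{NT}$ is the maximum information gain. This is sublinear when the eigenvalues of the kernel decay like $j^{-\beta}$ with $\beta>3$. It gives no saving for slow decay, or for the Gaussian kernel in high dimension. Yet those problems are learnable: with a constant number of candidates per step, a centralized learner has regret $O((NT)^{3/4})$ for every bounded kernel (Abe and Long, 1999; Foster and Rakhlin, 2020). Can this regret always be attained with sublinear communication?

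We show that it cannot when the candidate sets may depend on the past, including past messages. The table gives the minimax regret with $B$ bits per client and a constant number of candidates. The first row is tight up to constants, and the others up to logarithmic factors.

| Candidate sets | Minimax regret | Bits per client for centralized regret |
|---|---|---|
| Adaptive | $NT\min\{T+B,\ NT\}^{-1/4}$ | $NT$ |
| Adaptive, at most $2^\ell$ arms | $NT\min\{T+B+(B/\ell)^2,\ NT\}^{-1/4}$ | $\min\{NT,\ \ell\sqrt{NT}\}$ |
| Oblivious | $NT\min\{T+B^2,\ NT\}^{-1/4}$ | $\sqrt{NT}$ |

Under adaptive contexts, one bit is worth one observation. In particular, the $N^2T$ scaling of sharing all data is optimal, although the factor $d$ can be removed.

The main step is the lower bound. It forces each client to solve many hard inner-product problems about the *same* unknown vector. A transportation argument makes each new problem exactly independent of all earlier communication, so no message can be reused.

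## 2 Related Works

Event-triggered protocols for linear contextual bandits were developed by Wang et al. (2020), He et al. (2022) and Fan et al. (2023). Li et al. (2022, 2023) treated kernels in synchronous and asynchronous systems. For a fixed arm set, Pavlovic et al. (2024) used shared randomness to reach $\tilde O(\gamma_{NT})$ scalars per client. Related supervised problems were studied by Kamp et al. (2016) for online kernel learning and by Acharya et al. (2019) for norm-bounded models with i.i.d. data.

The communication lower bounds we know of are far below $T$ per client. Li et al. (2022) show that about $N$ messages are needed in total, up to logarithms. Amani et al. (2023) prove that $\Omega(d)$ bits per client are needed in $d$-dimensional linear bandits. Their instance has bounded norm when $d=O(\sqrt T)$, so it gives $\Omega(\sqrt T)$ bits in our setting. Lemma 2 below is a version of their argument. Jin (2026) shows that adaptive candidate sets can increase centralized regret. In our setting, adaptivity leaves the order of centralized regret unchanged and squares its communication cost per client.

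Estimating one inner product is the Gap-Hamming problem (Chakrabarti and Regev, 2012), for which we use an inequality of Hadar et al. (2019). Our transportation step is related to the round elimination of Brody et al. (2010), who move an input to a nearby point consistent with a fixed message. Hardt and Woodruff (2013) attack linear sketches adaptively. Ajtai et al. (2022) prove space lower bounds against *white-box* adversaries, which see past randomness as ours does. Those bounds do not cover parties who interact with fresh coins after a query is fixed.

Our algorithms use inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) and freshly drawn random features (Rahimi and Recht, 2007; Dai et al., 2014). They also borrow dyadic aggregation (Dwork et al., 2010) and the idea of adding the iterates of online learners (Cutkosky, 2019).

## 3 Preliminaries

We first define the problem. We then give the standard reduction to regression and a simple lower bound, which shows what a stronger argument has to overcome.

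### 3.1 Distributed Kernelized Contextual Bandit Problem

Let $1\le N\le T$, $T\ge2$ and $n=NT$. The clients act in round-robin order. At step $t\in[n]$, client $i_t$ receives a set $\mathcal A_t$ of at most $K$ arms from a known countable set $\mathcal A$, where $K\ge2$. It pulls $x_t\in\mathcal A_t$ and observes $y_t\in[-1,1]$. Given the entire past and $x_t$, the mean of $y_t$ is $f(x_t)$.

**Kernelized Reward Function.** A known kernel $k$ with $k(x,x)\le1$ has RKHS $\mathcal H$ and feature map $\phi$. We write $u(x)=\langle u,\phi(x)\rangle$ and assume $\|f\|\le1$.

**Candidate Sets.** An *oblivious* environment fixes $\mathcal A_1,\dots,\mathcal A_n$ in advance. An *adaptive* environment chooses $\mathcal A_t$ using $f$, its own coins, and the past candidate sets, pulls, rewards, messages and public randomness. It sees neither private coins nor future randomness. Against a deterministic algorithm, it therefore needs only the past candidate sets and rewards.

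**Communication.** Each client has a link to the server. There are $n^3$ communication slots between the arrival of $\mathcal A_t$ and the pull, and $n^3$ more after the reward, for $Q=2n^4$ in total. (Any larger polynomial changes only constants.) The two ends of each link speak in alternate slots and may remain silent.

A message is charged for its bits and for a self-delimiting header giving its slot and length. Hence the transcript of a link in any time window is encoded injectively by a binary string whose length is its cost. Private coins, and fresh public randomness in every slot, are free.

A party's *view* consists of everything it has observed or done, including past public randomness. By resampling private coins conditionally on the view, we may assume that each move is drawn from a distribution determined by the view.

**Regret and Communication Cost.** The regret is
$$R_{NT}=\mathbb E\sum_{t=1}^n\Big(\max_{x\in\mathcal A_t}f(x)-f(x_t)\Big),$$
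and $C_{NT}$ is the expected total cost in bits. An algorithm has *budget $B$* if $C_{NT}\le NB$ on every instance. Define
$$R^{\rm ad}_\ell(B)=\sup_{(\mathcal A,k):\,|\mathcal A|\le2^\ell}\ \ \inf_{\text{budget }B}\ \ \sup_{f,\ \text{adaptive environment}}R_{NT}.$$
We write $R^{\rm ad}(B)$ when $\ell=\infty$, and $R^{\rm ob}(B)$ for its oblivious analogue. All implicit constants are absolute. Entropy $\mathrm H$ and mutual information $\mathrm I$ are in nats.

### 3.2 Arm Selection and a First Lower Bound

**Arm Selection.** Given predictions $\hat y_t(x)$, let $\hat x$ maximize them over $\mathcal A_t$. For a parameter $\kappa>0$, pull each $x\ne\hat x$ with probability
$$p_t(x)=\frac1{K+\kappa(\hat y_t(\hat x)-\hat y_t(x))},\tag{1}$$
and pull $\hat x$ with the remaining probability. The following is a form of the reduction of Foster and Rakhlin (2020).

**Lemma 1.** *Let $\mathcal E=\mathbb E\sum_t(\hat y_t(x_t)-f(x_t))^2$. Rule (1) gives $R_{NT}\le2Kn/\kappa+\kappa\mathcal E/2$.*

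All our lower bounds use two candidates per step, rewards in $\{\pm1\}$, unit-norm arms, and the Gaussian kernel $k(x,x')=\exp(-\|x-x'\|^2/2)$.

**Lemma 2 (Counting Lower Bound).** *Let $m=\lceil\min\{\sqrt n,16(B+\sqrt T)\}\rceil$. On the arm set $\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$, every algorithm with budget $B$ has $R_{NT}\ge n/(14\sqrt m)$ on some oblivious instance.*

**Remark 3.** This argument hides $m$ signs behind reward gaps of order $m^{-1/2}$ and charges one bit per sign. At the centralized rate there are only $\sqrt n$ such signs. To reach $n$ bits, each sign must cost $\sqrt n$ bits, even after all earlier messages have been received.

## 4 Sketched Distributed Kernel Bandits

This section gives two algorithms. Neither transmits an arm, and neither has a communication cost that depends on the input dimension.

### 4.1 Algorithm

Fix an integer $1\le m\le\sqrt n$. Divide time into $m$ epochs of $\tau=\lceil T/m\rceil$ rounds, where the last epochs may be short or empty. With $b=N\tau$, we have $m\le n/m\le b\le2n/m$. Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

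**Communication Protocol.** Suppose client $i$ holds a finite combination $u_i$ of feature vectors, and let $u=\sum_iu_i$. For a centered Gaussian process $g$ with covariance $k$, set $g(\sum_s\alpha_s\phi(x_s))=\sum_s\alpha_sg(x_s)$.

To send a real number $v$ *with step $\Delta$*, draw a public $U$ uniformly from $[-\frac12,\frac12]$ and send the integer nearest to $v/\Delta+U$. The receiver subtracts $U$ and multiplies by $\Delta$. This is subtractive dithering: the error is uniform on $[-\Delta/2,\Delta/2]$ and independent of $v$. An integer $z$ is encoded in $O(\ln(2+|z|))$ bits.

**Algorithm 1: Sketch$(u,r)$**

1. Draw fresh public Gaussian processes $g_1,\dots,g_r$ independently.
2. For each $j$, client $i$ sends $g_j(u_i)$ with step $N^{-1/2}$.
3. The server broadcasts the sum of the decoded values with step $1$. Call the decoded broadcast $Y_j$.
4. Every client obtains the function $\tilde u(x)=\frac1r\sum_jY_jg_j(x)$.

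A sketch is accurate on arms chosen before it was drawn, but an adaptive environment can exploit it afterwards. Algorithm 2 therefore uses each sketch only to relabel *past* arms. Each client fits its own predictor $w_i$ to these labels.

**Algorithm 2: Fresh-DisKernelCB**

Initialize $u_i=w_i=0$, $\eta=1/(8b)$ and $\kappa=\sqrt{Km}$. In each epoch:

1. Client $i$ pulls arms by (1) with $\hat y_t=w_i$.
2. After the last pull, all clients compute $\tilde u=\mathrm{Sketch}(\sum_iu_i,m)$.
3. Client $i$ sets $z_t=\operatorname{clip}(\tilde u(x_t)+u_i(x_t))$ for its steps in this epoch.
4. With sums taken over these steps, it updates
$$u_i\leftarrow u_i-\eta\sum_t(z_t-y_t)\phi(x_t),\qquad w_i\leftarrow w_i-\frac1\tau\sum_t(w_i(x_t)-z_t)\phi(x_t).$$

The extra term $u_i(x_t)$ in step 3 keeps $\sum_i\mathbb E\|u_i\|^2$ bounded. As a result, each transmitted number needs $O(1)$ bits on average.

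Sketches can be reused if the environment is oblivious, or if they are large enough to be accurate on all of $\mathcal A$. Set $\omega=\ln(2K)$ in the first case and $\omega=\ln(2|\mathcal A|)$ in the second. Let $m$ be a power of two and $\Lambda=1+\log_2m$. Write $\mathcal D(p)$ for the maximal dyadic intervals contained in $[p-1]$.

**Algorithm 3: Tree-DisKernelCB**

Set $\eta=1/(4\Lambda b)$ and $\kappa=\sqrt{Km}/\Lambda$. In epoch $p$:

1. Pull arms by (1) with $\hat y_t=\operatorname{clip}\circ\,\tilde\mu_p$, where $\tilde\mu_p=-\eta\sum_{S\in\mathcal D(p)}\log_2(m/|S|)\,\tilde G_S$.
2. Let $G_p=\sum_{t\in\text{epoch }p}(\hat y_t(x_t)-y_t)\phi(x_t)$ and $G_S=\sum_{p'\in S}G_{p'}$. Each client holds its own summands.
3. For the largest dyadic interval $S$ ending at $p$, run $\mathrm{Sketch}(G_S,3)$ and set $\nu=Y_1^2+Y_2^2+Y_3^2$.
4. Compute $\tilde G_S=\mathrm{Sketch}\big(G_S,\lceil\omega m(1+\nu)/b^2\rceil\big)$.

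### 4.2 Theoretical Analysis

**Lemma 4 (Accuracy of a Sketch).** *For fixed $u_1,\dots,u_N$ and a fixed finite nonempty $\mathcal U\subseteq\mathcal A$,*
$$\mathbb E\max_{x\in\mathcal U}(\tilde u(x)-u(x))^2\le14\ln(2|\mathcal U|)\,\frac{\|u\|^2+1}{r}.$$
*The expected cost on link $i$ is $O(r\ln(2+N\|u_i\|^2+\|u\|^2)+\ln n)$.*

Combining Lemmas 1 and 4 with potential arguments gives the following guarantees.

**Theorem 5 (Regret and Communication Cost).** *For every bounded kernel:*

*(a) Against adaptive environments, Algorithm 2 has*
$$R_{NT}=O(n\sqrt{K/m}),\qquad C_{NT}=O(Nm(m+\ln n)).$$

*(b) Algorithm 3 has*
$$R_{NT}=O(n\sqrt{K/m}\,\ln n),\qquad C_{NT}=O(N\omega m\ln^4n).$$
*This holds against oblivious environments with $\omega=\ln(2K)$, and against adaptive ones with $\omega=\ln(2|\mathcal A|)$.*

## 5 Lower Bound and Minimax Trade-off

We first construct a hard two-party problem in which Bob's input has a short description.

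**Lemma 6 (A Hard Codebook).** *Let $h\ge\max\{10^4,400\ln(2Q+2)\}$ be an integer, and set $\rho=h^{-1/2}$, $D=h^2$ and $M=2^{4h}$. There are $c_1,\dots,c_M\in\{\pm1\}^D$ with the following properties.*

*Draw $J\in[M]$ and $s\in\{\pm1\}$ independently and uniformly. Given these, let $\xi\in\{\pm1\}^D$ have independent coordinates and mean $\rho sc_J$. Then:*

1. *The law of $\xi$ is within total variation distance $1/h$ of uniform.*
2. *If $\vartheta\in\{\pm1\}^D$ is conditionally independent of $(s,J)$ given $\xi$, then $\mathbb E\langle\vartheta,sc_J-\rho\xi\rangle^2\le2D$.*
3. *Suppose Alice knows $\xi$, Bob knows $J$, and they run a randomized protocol for at most $Q$ slots. Every output $o\in[-1,1]$ of Bob satisfies $\mathbb E[so\,\mathbf 1\{\mathrm{cost}\le h/100\}]\le1/5$.*

**The Hard Instance.** Let $q\ge1$ be an integer, $m=qh$ and $\delta=10^{-4}$. Draw $\theta=(\theta^1,\dots,\theta^q)$ uniformly from $\{\pm1\}^{qD}$, and set
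$$\mathcal A=\{\pm\mathbf e_a\otimes c_J/\sqrt D:\ a\in[q],\ J\in[M]\},\qquad f(x)=\frac{\langle\theta,x\rangle}{2\sqrt{qD}}.$$
There are $P=q\lfloor\delta h\rfloor$ phases of $\lfloor T/P\rfloor$ rounds. A fixed schedule assigns each block $a\in[q]$ to $\lfloor\delta h\rfloor$ phases. When a client with view $V$ starts a phase of block $a$, the environment acts as follows.

1. It takes a coupling of $\mathrm{Law}(\theta^a\mid V)$ and $\mathrm{Law}(\xi)$ that minimizes expected Hamming distance.
2. It draws $\xi$ from this coupling, conditionally on the true $\theta^a$.
3. It draws $(s,J)$ from their conditional law given $\xi$ in Lemma 6.
4. It offers this client $\{\pm\mathbf e_a\otimes c_J/\sqrt D\}$ throughout the phase.

Leftover rounds repeat the last set. Each posterior depends only on the algorithm and on earlier rules, so the construction is well defined by induction on time. For each fixed $\theta$, it is an adaptive environment.

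**Theorem 7 (Lower Bound for Adaptive Contexts).** *Suppose $\sqrt T/\delta\le m\le T$ and $B+1\le\delta^2mh$. Every algorithm with budget $B$ has $R_{NT}\ge n/(8\sqrt m)$ for some $\theta$.*

*Proof Sketch.* Whatever the view is, $\xi$ has the same conditional law. Each phase is therefore a new instance of Lemma 6, and finding $s$ costs $\Omega(h)$ bits *during that phase*. The view contains only a small fraction of the $mh$ bits of $\theta$. By Marton's inequality, $\xi$ is close to $\theta^a$, so $s$ identifies the better arm and the gap is of order $m^{-1/2}$. A phase is too short for the client to find $s$ from its own rewards. Avoiding regret in $\Omega(m)$ phases thus costs $\Omega(mh)$ bits. Appendix F gives the full proof.

Choosing $h$ of order $\min\{m,\ell\}$ matches Theorem 5 and gives our main result.

**Theorem 8 (Minimax Trade-off).** *There are absolute constants $c,C>0$ such that the following hold for all $B\ge0$.*

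*(a) For adaptive environments,*
$$\frac{c\,n}{\min\{T+B,\,n\}^{1/4}}\le R^{\rm ad}(B)\le\frac{C\sqrt K\,n}{\min\{T+B,\,n\}^{1/4}}.$$
*The lower bound holds for the Gaussian kernel in dimension $O(\min\{T+B,n\})$.*

*(b) If $\ell\ge C\ln n$ and $m_\star=\min\{\sqrt n,\ \sqrt T+\sqrt B+B/\ell\}$, then*
$$c\,n/\sqrt{m_\star}\le R^{\rm ad}_\ell(B)\le C\,n\sqrt{K/m_\star}\,\ln^3n.$$

*(c) If $m_\star=\min\{\sqrt n,\ \sqrt T+B\}$, then*
$$c\,n/\sqrt{m_\star}\le R^{\rm ob}(B)\le C\,n\sqrt{K\ln(2K)/m_\star}\,\ln^3n.$$

**Remark 9.** By (a), every budget $B\le T$ leaves regret $\Omega(NT^{3/4})$, which isolated clients already attain for constant $K$. Regret at most $An^{3/4}$ requires $T+B\ge(c/A)^4NT$. For fixed $A$ and $N\ge2(A/c)^4$, this is $\Omega(N^2T)$ bits in total. Algorithm 2 matches this with about $\sqrt{NT}$ synchronizations.

**Remark 10.** For $\ell\le\sqrt n$, part (b) puts the cost of centralized regret at about $\ell\sqrt n$ bits per client. This is the cost of receiving a dictionary of $\sqrt n$ raw arms, so no embedding is substantially cheaper in the worst case. There is no conflict with Li et al. (2022), whose saving requires small information gain. Theorem 8 shows that some restriction on the kernel, the arm set or the adaptivity of the contexts is indispensable.

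## 6 Conclusion

We characterized the communication needed for distributed contextual bandits with arbitrary bounded kernels. Under adaptive contexts, collaboration helps only once communication is at least linear in the horizon. Centralized performance then requires each client to exchange about one bit per observation in the whole system.

Our bounds assume $N\le T$, are tight for constant $K$, and use public randomness on the algorithmic side. Two further questions remain open. One is the trade-off against an environment that sees pulls and rewards, but neither messages nor shared coins. The other is the exact adaptive trade-off under a prescribed eigenvalue decay.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- J. Acharya, C. De Sa, D. Foster and K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.
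- M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. Woodruff and S. Zhou. The white-box adversarial data stream model. PODS, 2022.
- S. Amani, T. Lattimore, A. György and L. Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023.
- J. Brody, A. Chakrabarti, O. Regev, T. Vidick and R. de Wolf. Better Gap-Hamming lower bounds via better round elimination. RANDOM, 2010.
- A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
- A. Cutkosky. Combining online learning guarantees. COLT, 2019.
- B. Dai, B. Xie, N. He, Y. Liang, A. Raj, M.-F. Balcan and L. Song. Scalable kernel methods via doubly stochastic gradients. NeurIPS, 2014.
- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- L. Fan, R. Zhou, C. Tian and C. Shen. Federated linear bandits with finite adversarial actions. NeurIPS, 2023.
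- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019. arXiv:1901.09100.
- M. Hardt and D. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.
- J. He, T. Wang, Y. Min and Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. NeurIPS, 2022.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- M. Kamp, S. Bothe, M. Boley and M. Mock. Communication-efficient distributed online learning with kernels. ECML PKDD, 2016.
- C. Li, H. Wang, M. Wang and H. Wang. Communication efficient distributed learning for kernelized contextual bandits. NeurIPS, 2022. arXiv:2206.04835.
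- C. Li, H. Wang, M. Wang and H. Wang. Learning kernelized contextual bandits in a distributed and asynchronous environment. ICLR, 2023.
- K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory, 1986.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016. arXiv:1605.00251.
- N. Pavlovic, S. Salgia and Q. Zhao. Order-optimal regret in distributed kernel bandits using uniform sampling with shared randomness. arXiv:2402.13182, 2024.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
- Y. Wang, J. Hu, X. Chen and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. ICLR, 2020.

## Appendix A. Technical Lemmas

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and three published results.

**Lemma 11 (Marton, 1986).** *Every law $\mu$ on $\{\pm1\}^D$ can be coupled with the uniform law so that the expected Hamming distance is at most $\sqrt{D\,\mathrm{KL}(\mu\|\mathrm{Unif})/2}$.*

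**Lemma 12 (Hadar et al., 2019, Eq. (10), from their Theorems 4 and 5).** *Let $(X,Y)$ consist of i.i.d. pairs of uniform signs with correlation $\rho\in[-1,1]$. Let $\Pi$ be the transcript of a randomized interactive protocol between the holders of $X$ and $Y$, and let $\mathbb P^\rho$ be the law of $(X,\Pi)$. Then*
$$\mathrm{KL}(\mathbb P^\rho\|\mathbb P^0)\le\rho^2\,\mathrm I(\Pi;X,Y)\le\rho^2\,\mathrm H(\Pi).$$

**Lemma 13 (Maurer, 2016).** *Let $F$ be $L$-Lipschitz in Euclidean norm, and let $\{\psi_\alpha\}$ be a class of vector-valued functions. For independent uniform signs $\sigma_j,\sigma_{j\pi}$,*
$$\mathbb E\sup_\alpha\sum_j\sigma_jF(\psi_\alpha(c_j))\le\sqrt2L\,\mathbb E\sup_\alpha\sum_{j,\pi}\sigma_{j\pi}\psi_{\alpha,\pi}(c_j).$$

**Lemma 14.** *For the Gaussian kernel on a set of unit vectors, the function $x\mapsto\langle v,x\rangle$ has RKHS norm at most $\sqrt e\,\|v\|$.*

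*Proof.* We have $k(x,x')=e^{-1}\sum_{j\ge0}\langle x,x'\rangle^j/j!$. Hence $k$ has a feature map with $e^{-1/2}x$ as a direct summand. ∎

Our hard instances have $\|v\|=1/2$, so they satisfy $\|f\|\le1$.

**Lemma 15 (One Batch).** *Consider a fixed set $\mathcal T$ of at most $b$ steps. Let $\mu_t,\tilde\mu_t$ be square-integrable variables determined before $y_t$ is drawn, and let $z_t=\operatorname{clip}(\tilde\mu_t)$. With sums over $\mathcal T$, put $\mathcal E=\mathbb E\sum(z_t-f(x_t))^2$ and $\mathcal V=\mathbb E\sum(\tilde\mu_t-\mu_t)^2$. Then*
$$\mathbb E\sum(z_t-y_t)(\mu_t-f(x_t))\ge\frac{\mathcal E-\mathcal V}2,\qquad\mathbb E\Big\|\sum(z_t-y_t)\phi(x_t)\Big\|^2\le2b\mathcal E+2|\mathcal T|.$$

*Proof.* In the first expectation we may replace $y_t$ by $f_t=f(x_t)\in[-1,1]$. Clipping gives $(z_t-f_t)(\tilde\mu_t-f_t)\ge(z_t-f_t)^2$. Adding
$$(z_t-f_t)(\mu_t-\tilde\mu_t)\ge-\tfrac12(z_t-f_t)^2-\tfrac12(\mu_t-\tilde\mu_t)^2$$
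proves the first claim.

For the second, write $z_t-y_t=(z_t-f_t)+(f_t-y_t)$. By Cauchy–Schwarz, the first resulting sum has second moment at most $b\mathcal E$. The other is a sum of martingale differences, each with second moment at most $1$. ∎

**Lemma 16 (Information in a View).** *Let $f$ depend on a random $\theta$, and let each reward be a sign with conditional mean $f(x_t)$. Let $V_i$ be the final view of client $i$ and $B_i$ the expected cost of its link. Suppose its $l$-th candidate set takes at most $M_l$ values given its earlier view. Then*
$$\mathrm I(\theta;V_i)\le2B_i+1+\sum_{l=1}^T\ln M_l+\sum_{t:\,i_t=i}\mathbb Ef(x_t)^2.$$
*If all candidate sets are deterministic, then also $\mathrm I(\theta;V_i)\le\sum_{t=1}^n\mathbb Ef(x_t)^2$.*

*Proof.* Apply the chain rule to the entries of $V_i$ in time order. Public randomness and the client's pulls contribute zero. A candidate set contributes at most $\ln M_l$. A reward contributes at most $\mathbb Ef(x_t)^2$, because a sign with mean $\mu$ has KL divergence at most $\mu^2$ from a uniform sign.

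The content of a slot, including silence, contributes at most its entropy given the earlier slots on the link. These terms sum to the entropy of the transcript. A binary string of length $j$ has a prefix-free encoding of length $2j+1$, so this entropy is at most $2B_i+1$.

For the last claim, apply the chain rule to the joint history of all parties. Only rewards contribute. ∎

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix a step with best arm $x^\star$. Let $\Delta(x)=\hat y(\hat x)-\hat y(x)$ and $\epsilon=\hat y-f$. Then
$$f(x^\star)-f(x)=\Delta(x)-\Delta(x^\star)+\epsilon(x)-\epsilon(x^\star).$$
Under (1), $\mathbb E_p\Delta\le(K-1)/\kappa$ and $\mathbb E_p\epsilon\le1/\kappa+\kappa\mathbb E_p\epsilon^2/4$. Every arm, including $\hat x$, satisfies $1/p(x)\le K+\kappa\Delta(x)$. Therefore
$$-\epsilon(x^\star)\le\frac1{\kappa p(x^\star)}+\frac\kappa4p(x^\star)\epsilon(x^\star)^2\le\frac K\kappa+\Delta(x^\star)+\frac\kappa4\mathbb E_p\epsilon^2.$$
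Add these bounds and sum over steps. ∎

*Proof of Lemma 2.* Draw $\theta$ uniformly from $\{\pm1\}^m$ and set $f(x)=\langle\theta,x\rangle/(2\sqrt m)$. Note that $m\le T$. In phase $j\in[m]$, offer $\{\pm\mathbf e_j\}$ for $\lfloor T/m\rfloor$ rounds. Leftover rounds repeat the last set.

Let $o_{ij}$ be the average sign pulled by client $i$ in phase $j$. Its regret there is $\lfloor T/m\rfloor(1-\theta_jo_{ij})/(2\sqrt m)$. Pinsker's inequality gives $\mathbb E\,\theta_jo_{ij}\le\sqrt{2\,\mathrm I(\theta_j;V_i)}$. By independence of the coordinates and Lemma 16,
$$\frac1{Nm}\sum_{i,j}\mathrm I(\theta_j;V_i)\le\min\Big\{\frac n{4m^2},\ \frac{2B+1}m+\frac T{4m^2}\Big\}\le\frac14.$$
The regret averaged over $\theta$ is thus at least $(1-2^{-1/2})\,n/(4\sqrt m)\ge n/(14\sqrt m)$. ∎

## Appendix C. Proof of Lemma 4

Dithering gives $Y_j=g_j(u)+\zeta_j$. The $\zeta_j$ are independent of each other and of the processes, with mean zero and variance $1/12+1/12=1/6$.

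For $u\ne0$, write $g_j(x)=g_j(u)u(x)/\|u\|^2+g_j^\perp(x)$. The process $g_j^\perp$ is independent of $g_j(u)$ and has variance at most $1$ at each point. Then
$$\tilde u(x)-u(x)=u(x)\Big(\frac1r\sum_j\frac{Y_jg_j(u)}{\|u\|^2}-1\Big)+\frac1r\sum_jY_jg_j^\perp(x).$$
For $u=0$, only the second term is present, with $g_j^\perp=g_j$.

The bracket has mean zero and variance $(2+1/(6\|u\|^2))/r$. Since $|u(x)|\le\|u\|$, the expected maximum square of the first term is at most $2(\|u\|^2+1)/r$.

Given the $Y_j$, the second term is a centered Gaussian with variance at most $\sum_jY_j^2/r^2$. For centered Gaussians $W_x$ of variance at most $v$, we have $\mathbb Ee^{W_x^2/(4v)}\le\sqrt2$, so Jensen's inequality gives $\mathbb E\max_{x\in\mathcal U}W_x^2\le4v\ln(2|\mathcal U|)$. The total error is therefore at most
$$2\big(2+4\ln(2|\mathcal U|)\big)\frac{\|u\|^2+1}r\le14\ln(2|\mathcal U|)\frac{\|u\|^2+1}r.$$

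The integers sent on link $i$ have second moments $O(1+N\|u_i\|^2)$ on the uplink and $O(1+\|u\|^2)$ on the downlink. Jensen's inequality gives the cost bound. ∎

## Appendix D. Proof of Theorem 5

### D.1 Algorithm 2

**Accuracy of the labels.** Let $u=\sum_iu_i$, and define at the start of epoch $p$
$$\Psi_p=1+\mathbb E\|u-f\|^2+\sum_i\mathbb E\|u_i\|^2.$$
We apply Lemma 15 with $\mu_t=u(x_t)+u_{i_t}(x_t)$ and $\tilde\mu_t=\tilde u(x_t)+u_{i_t}(x_t)$. This is legitimate because the $u_i$ are fixed during the epoch. We may regard $\tilde u$ as drawn at its start and hidden from everyone until its end.

Let $\mathcal E_p,\mathcal V_p$ be the quantities of Lemma 15 for this epoch. Given the history at its start, $\tilde u$ is independent of the arms pulled in it. Lemma 4 with $\mathcal U=\{x_t\}$ gives
$$\mathcal V_p\le10b(\mathbb E\|u\|^2+1)/m\le30b\Psi_p/m.$$

Write the update as $u_i\leftarrow u_i-\eta G_i$. Expanding the squares and applying Lemma 15, both to the epoch and to each client's part of it, gives
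$$\begin{aligned}\Psi_{p+1}-\Psi_p&=-2\eta\,\mathbb E\sum_t(z_t-y_t)(\mu_t-f(x_t))+\eta^2\,\mathbb E\Big(\Big\|\sum_iG_i\Big\|^2+\sum_i\|G_i\|^2\Big)\\&\le-\eta(\mathcal E_p-\mathcal V_p)+4b\eta^2(\mathcal E_p+1)\\&\le-\frac{\mathcal E_p}{16b}+\frac{4\Psi_p}m.\end{aligned}$$
The last line uses $\eta=1/(8b)$, $b\ge m$ and $\Psi_p\ge1$. Since $\Psi_1\le2$, we get $\Psi_p\le2e^4$ for all $p$. Summing over epochs then gives $\sum_p\mathcal E_p=O(b)$.

**Regret.** Consider one update $w\mapsto w'$ of a client, and abbreviate $w_t=w(x_t)$ and $f_t=f(x_t)$. By Cauchy–Schwarz,
$$\begin{aligned}\|w'-f\|^2-\|w-f\|^2&\le\frac1\tau\sum_t\big[(w_t-z_t)^2-2(w_t-z_t)(w_t-f_t)\big]\\&=\frac1\tau\sum_t\big[(z_t-f_t)^2-(w_t-f_t)^2\big].\end{aligned}$$
Summing over epochs and clients bounds the squared prediction error by $N\tau+\sum_p\mathcal E_p=O(n/m)$. Lemma 1 gives the regret bound.

**Communication.** By Lemma 4 and $\ln(2+v)\le1+v$, the expected total cost of epoch $p$ is $O(Nm\Psi_p+N\ln n)$. Sum over the $m$ epochs. ∎

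### D.2 Algorithm 3

Throughout, $S$ ranges over dyadic subintervals of $[m]$. Define
$$\mu_p=-\eta\sum_{S\ni p}\ \sum_{p'\in S,\ p'<p}G_{p'}=-\eta\sum_{S\in\mathcal D(p)}\log_2(m/|S|)\,G_S.$$
The two expressions agree because, for $p'\in S\in\mathcal D(p)$, the dyadic intervals containing both $p'$ and $p$ are exactly those strictly containing $S$.

**Sketching error.** Given $G_S\ne0$ and the dithering errors, $\nu/\|G_S\|^2$ is noncentral chi-squared with three degrees of freedom. Its reciprocal has mean at most $\mathbb E[1/\chi_3^2]=1$. Hence, also when $G_S=0$,
$$\mathbb E\frac{\|G_S\|^2+1}{1+\nu}\le2,\qquad\mathbb E\nu\le3\,\mathbb E\|G_S\|^2+1.$$

For step $t$, take $\mathcal U=\mathcal A_t$ in the oblivious case and $\mathcal U=\mathcal A$ in the adaptive case. This set is deterministic and contains $x_t$. Lemma 4 gives $\mathbb E\max_{\mathcal U}(\tilde G_S-G_S)^2\le28b^2/m$.

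The sum defining $\tilde\mu_p$ has at most $\Lambda$ terms, with weights at most $\eta\Lambda$. By Minkowski's inequality,
$$\mathbb E(\tilde\mu_p(x_t)-\mu_p(x_t))^2\le28\eta^2\Lambda^4b^2/m\le2\Lambda^2/m.$$
The total sketching error is therefore $\mathcal V\le2\Lambda^2b$.

**Regret.** Each epoch lies in $\Lambda$ dyadic intervals. Expanding $\|G_S\|^2$ gives
$$\sum_p\langle G_p,\mu_p-f\rangle=\frac{\eta\Lambda}2\sum_p\|G_p\|^2-\frac\eta2\sum_S\|G_S\|^2-\langle G_{[m]},f\rangle.$$
We have $-\langle G_{[m]},f\rangle\le\eta\|G_{[m]}\|^2/4+1/\eta$. Let $\mathcal E$ be the total squared prediction error. Lemma 15 yields
$$\frac{\mathcal E-\mathcal V}2+\frac\eta4\sum_S\mathbb E\|G_S\|^2\le\eta\Lambda(b\mathcal E+n)+\frac1\eta=\frac{\mathcal E}4+\frac n{4b}+4\Lambda b.$$
Since $n/b\le b$, it follows that
$$\mathcal E\le21\Lambda^2b,\qquad\sum_S\mathbb E\|G_S\|^2\le84\Lambda^3b^2.$$
Lemma 1 gives the regret bound.

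**Communication.** The expected number of Gaussian processes used is at most
$$4m+\frac{\omega m}{b^2}\Big(2m+3\sum_S\mathbb E\|G_S\|^2\Big)=O(\omega m\Lambda^3).$$
Every sketched vector, and every client's share of it, has norm at most $2n$. By Lemma 4, each process costs $O(\ln n)$ expected bits per link. ∎

## Appendix E. Proof of Lemma 6

Let $L(\xi,c)=\prod_{l=1}^D(1+\rho\,\xi(l)c(l))$. The triple $(\xi,s,J)$ has probability $2^{-D}L(\xi,sc_J)/(2M)$. Write $\overline{\mathbb E}$ for the average over a *uniform* $\xi$.

Choose the codewords independently and uniformly. For fixed $\xi$ and uniform $c$, we have $\mathbb EL=1$ and $\mathbb EL^2=(1+\rho^2)^D\le e^h$. Also $\sqrt{e^h/M}\le2^{-h}$. We define three nonnegative error terms and bound their means over the codebook.

**The marginal law.** Let
$$\epsilon_1=\overline{\mathbb E}\,\Big|\frac1{2M}\sum_{s,J}L(\xi,sc_J)-1\Big|.$$
The variance bound for an average of $M$ independent terms gives $\mathbb E\epsilon_1\le2^{-h}$.

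**Second moments.** Let
$$\Gamma(\xi)=\frac1{2M}\sum_{s,J}L(\xi,sc_J)(sc_J-\rho\xi)(sc_J-\rho\xi)^\top,\qquad\epsilon_2=\overline{\mathbb E}\,\|\Gamma(\xi)-(1-\rho^2)\mathbf I\|_F.$$
Under the density $L(\xi,\cdot)$, the coordinates of $c$ are independent with mean $\rho\xi$. Hence $\mathbb E\Gamma(\xi)=(1-\rho^2)\mathbf I$. Since $\|sc_J-\rho\xi\|^2\le4D$, the same variance bound gives $\mathbb E\epsilon_2\le4D2^{-h}$.

**Protocols.** Let $\mathcal P$ be the set of transcripts of cost at most $h/100$, so that $|\mathcal P|\le2^{h/100+1}$. For any array $\alpha:\mathcal P\times\{\pm1\}^D\to[0,1]$, put
$$\psi_{\alpha,\pi}(c)=\overline{\mathbb E}\Big[\alpha(\pi,\xi)\frac{L(\xi,c)-L(\xi,-c)}2\Big],\qquad v_\alpha(c)=\max_\beta\sum_{\pi\in\mathcal P_\beta}|\psi_{\alpha,\pi}(c)|.$$
Here $\beta$ ranges over Bob's deterministic response rules, and $\mathcal P_\beta\subseteq\mathcal P$ consists of the transcripts consistent with $\beta$. With $c$ uniform, define
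$$\epsilon_3=\sup_\alpha\Big(\frac1M\sum_Jv_\alpha(c_J)-\mathbb E_cv_\alpha(c)\Big).$$
Taking $\alpha=0$ shows that $\epsilon_3\ge0$.

The value $v_\alpha$ is a fixed $\sqrt{|\mathcal P|}$-Lipschitz function of the vector $\psi_\alpha$. Symmetrization and Lemma 13, followed by maximization over each entry of $\alpha$, give
$$\begin{aligned}\mathbb E\epsilon_3&\le\frac{2\sqrt{2|\mathcal P|}}M\sum_{\pi\in\mathcal P}\overline{\mathbb E}\,\mathbb E\Big|\sum_J\sigma_{J\pi}\frac{L(\xi,c_J)-L(\xi,-c_J)}2\Big|\\&\le2\sqrt2\,|\mathcal P|^{3/2}\sqrt{e^h/M}\le8\cdot2^{-0.98h}.\end{aligned}$$

**Fixing the codebook.** For $h\ge10^4$, the three means sum to less than $1/h$. Fix a codebook with $\epsilon_1+\epsilon_2+\epsilon_3\le1/h$. Property 1 is immediate. For property 2, conditional independence gives
$$\mathbb E\langle\vartheta,sc_J-\rho\xi\rangle^2=\overline{\mathbb E}\,\mathbb E[\vartheta^\top\Gamma(\xi)\vartheta\mid\xi]\le D(1+\epsilon_2)\le2D.$$

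For property 3, fix the public coins and Bob's coins. Let $\alpha(\pi,\xi)$ be the probability that Alice, on input $\xi$, produces her part of $\pi$ when fed Bob's part. If $\beta_J$ is Bob's rule on input $J$, then
$$\mathbb E[so\,\mathbf 1\{\mathrm{cost}\le h/100\}]=\frac1M\sum_J\sum_{\pi\in\mathcal P_{\beta_J}}o(J,\pi)\psi_{\alpha,\pi}(c_J)\le\mathbb E_cv_\alpha(c)+\frac1h.$$

It remains to bound $\mathbb E_cv_\alpha(c)$. Consider the protocol in which Alice behaves as before, while Bob receives a uniform $c\in\{\pm1\}^D$ and uses a rule attaining $v_\alpha(c)$. A party whose next message would take the cost above $h/100$ sends an abort symbol instead, ending the protocol.

There are at most $|\mathcal P|(Q+1)$ transcripts, so their entropy is at most $(h/100)\ln2+\ln(2Q+2)\le h/100$. Let $\mathbb P^{\pm\rho}$ be the laws of $(c,\Pi)$ when $(c,\xi)$ has correlation $\pm\rho$. The quantity $\mathbb E_cv_\alpha(c)$ is the contribution of the non-aborted transcripts to $\mathrm{TV}(\mathbb P^\rho,\mathbb P^{-\rho})$. Comparing both laws with $\mathbb P^0$ by Lemma 12 and Pinsker's inequality gives
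$$\mathbb E_cv_\alpha(c)\le2\sqrt{\rho^2h/200}<0.15.$$
This proves property 3. ∎

## Appendix F. Proof of Theorem 7

In this section $\tau=\lfloor T/P\rfloor$ and $\varepsilon=1/(2\sqrt m)$. The assumptions give
$$\delta m/2\le P\le\delta m,\qquad P\tau\ge T/2,\qquad\tau\le2\delta m,\qquad qD=mh.$$

Fix a client $i$ and a phase, with block $a$. Let $V$ be the client's view just before the phase, and let $(\xi,s,J)$ be the variables drawn for it. The construction has two properties:

- **(P1)** The triple $(\xi,s,J)$ has the law of Lemma 6 and is independent of $V$.
- **(P2)** Given $\xi$, the pair $(s,J)$ is independent of $\theta$ and the past of the entire system, jointly.

Let $x=\mathbf e_a\otimes c_J/\sqrt D$ and $Z=sf(x)$. Let $o\in[-1,1]$ be the average sign with which the client pulls $x$ during the phase. Its regret in the phase is
$$\tau(|Z|-soZ)\ge\tau(1-so)Z\ge\tau\varepsilon\big(1-so-2|Z/\varepsilon-1|\big).\tag{2}$$
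We write $\operatorname{avg}$ for the average over all $NP$ client–phase pairs.

**The reward gap.** By definition,
$$\frac Z\varepsilon=\frac{\langle\theta^a,\xi\rangle}D+\frac{\langle\theta^a,sc_J-\rho\xi\rangle}{\rho D}.\tag{3}$$
The first term has absolute value at most $1$. By (P2) and property 2 of Lemma 6, the second has second moment at most $2/(\rho^2D)=2/h$. Thus
$$\mathbb EZ^2\le2\varepsilon^2=\frac1{2m}.\tag{4}$$

Each phase introduces one new candidate set, which has at most $M$ possible values. Lemma 16 and (4) give
$$\frac1N\sum_i\mathrm I(\theta;V_i)\le2B+1+P\ln M+\frac T{2m}\le3\delta mh=3\delta qD.$$
The blocks of $\theta$ are independent, so $\sum_a\mathrm I(\theta^a;V_i)\le\mathrm I(\theta;V_i)$. Every block is used equally often, and $V$ is part of $V_i$. Therefore $\operatorname{avg}\mathrm I(\theta^a;V)\le3\delta D$.

Apply Lemma 11 to $\mathrm{Law}(\theta^a\mid V)$, and then pass from the uniform law to the law of $\xi$ using property 1 of Lemma 6. Averaging over $V$ shows that the environment's optimal coupling satisfies
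$$\mathbb E\,\mathrm{Ham}(\theta^a,\xi)\le\sqrt{D\,\mathrm I(\theta^a;V)/2}+D/h.$$
Since $\langle\theta^a,\xi\rangle=D-2\,\mathrm{Ham}(\theta^a,\xi)$, equation (3) and Jensen's inequality give
$$\operatorname{avg}\mathbb E|Z/\varepsilon-1|\le\sqrt{6\delta}+2/h+\sqrt{2/h}\le0.04.\tag{5}$$

**Predicting the sign.** Consider the window from the arrival of the client's first candidate set in the phase to its last pull in the phase. Let $\mathrm{cost}$ be the cost on link $i$ in this window.

Define a modified experiment in which the client's rewards in this phase are independent uniform signs, with all other rules unchanged. By the chain rule and (4), the KL divergence of the real experiment from the modified one is at most $\tau\mathbb EZ^2\le\delta$. Expectations of $[-1,1]$-valued variables therefore differ by at most $\sqrt{2\delta}$.

Condition on $V$. In the modified experiment, the window can be simulated by two parties:

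- Bob receives $J$ and runs client $i$ from the view $V$, generating its rewards himself.
- Alice receives $\xi$. She privately samples $\theta$ and the past of all other parties from their conditional law given $(\xi,V)$. She then runs the server, the other clients and their environments.

By (P2), this produces the correct joint law. Alice can generate every new candidate set of another client, because it depends only on $\theta$, that client's view and fresh coins. The only messages between Alice and Bob are those on link $i$. By (P1), their inputs have the law of Lemma 6 for every value of $V$.

Property 3 thus applies to the modified experiment. Returning to the real one and using Markov's inequality,
$$\mathbb E[so]\le\frac15+\sqrt{2\delta}+\frac{100\,\mathbb E[\mathrm{cost}]}h.$$
The windows on each link are disjoint, so $\operatorname{avg}\mathbb E[\mathrm{cost}]\le B/P\le2\delta h$. Hence
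$$\operatorname{avg}\mathbb E[so]\le\frac15+\sqrt{2\delta}+200\delta\le0.24.\tag{6}$$

**Total regret.** By (2), (5) and (6), the regret averaged over $\theta$ is at least
$$NP\tau\varepsilon\,(1-0.24-0.08)\ge\frac n{8\sqrt m}.$$
Some fixed $\theta$ attains at least this average. ∎

## Appendix G. Proof of Theorem 8

**Lower bounds.** Lemma 2 proves the lower bound in (c). It also gives $\Omega(n^{3/4})$ for every budget, using at most $2T$ arms in dimension at most $\lceil\sqrt n\rceil$.

For (a) and (b), put $X=\sqrt T+\sqrt B+B/\ell$, with $\ell=\infty$ in (a). Let $m'=C_1X$ for a large absolute constant $C_1$. If $2m'>\sqrt n$, then $\min\{\sqrt n,X\}=\Theta(\sqrt n)$ and the bound $\Omega(n^{3/4})$ suffices. Otherwise set
$$h=\lfloor\min\{m',\ell/8\}\rfloor,\qquad q=\lceil m'/h\rceil,\qquad m=qh\in[m',2m'].$$
For sufficiently large $C_1$ and $C$, the requirements of Theorem 7 hold:

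- Since $\ln2\le\ln n\le2\sqrt T$ and $\ell\ge C\ln n$, the integer $h$ is large enough for Lemma 6.
- We have $\sqrt T/\delta\le m\le\sqrt n\le T$.
- Since $X^2\ge B+1$ and $X\ell\ge B+1$, we have $mh\ge\min\{m'^2/2,\ m'\ell/16\}\ge(B+1)/\delta^2$.

The instance has at most $2q2^{4h}\le2T2^{\ell/2}\le2^\ell$ arms. Theorem 7 gives regret $\Omega(n/\sqrt X)$, as required. For $\ell=\infty$, we have $X^2=\Theta(T+B)$, and the dimension is $mh=O(\min\{T+B,n\})$.

**Upper bounds.** Each client can run Algorithm 2 by itself, with $N=1$ and $m=\lfloor\sqrt T\rfloor$. This uses no communication and has total regret $O(\sqrt K\,NT^{3/4})$.

For $m\ge\lfloor\sqrt T\rfloor$ we have $\ln n\le4m$, so Algorithm 2 costs at most $C_2m^2$ bits per client for an absolute constant $C_2$. If $B<C_2T$, use no communication. Otherwise take $m=\lfloor\min\{\sqrt n,\sqrt{B/C_2}\}\rfloor$. Theorem 5(a) proves the upper bound in (a).

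Next, run Algorithm 3 with the largest power of two satisfying $m\le\min\{\sqrt n,\ B/(C_3\omega\ln^4n)\}$, where $C_3$ is the constant in its cost bound. Its regret is
$$O\Big(n\sqrt K\,\ln^3n\ \cdot\ \min\{\sqrt n,\ B/\omega\}^{-1/2}\Big).$$
If no such $m$ exists, this bound follows from $R_{NT}\le2n$. Taking the better of this bound and (a) proves (b) with $\omega=\ln(2|\mathcal A|)\le\ell+1$, and proves (c) with $\omega=\ln(2K)$. ∎
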